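\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\pv}{\widehat\alpha}

\title{A Talagrand Inequality for Entropic Transport Maps\\
and Exact Optimality of the Map-Based Two-Sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

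\begin{document}
\maketitle

\begin{abstract}
Ma, Liu and Zhuang compare two distributions through the squared $L^2$ distance between their entropic optimal transport (EOT) maps from a common reference. Their simulations show the resulting test to be especially strong against shifts. We prove that against Gaussian shifts it is optimal in the sense of Bahadur. The reason is a sharp functional inequality: if $P$ is $\kappa$-strongly log-concave, the squared distance between the EOT maps of $P$ and $Q$ is at most $(2/\kappa)\KL(Q\|P)$, for every reference, regularization parameter and dimension. This follows from the convexity of relative entropy along an entropic version of generalized geodesics. We deduce that, after Hotelling's standardization, the permutation $p$-value of the test decays at the largest exponential rate available to any valid test, at every Gaussian shift. This holds with data-dependent tuning and with vanishing regularization. The property characterizes the Gaussian law, and neither the energy test nor a test with a fixed bounded kernel has it. For finitely many reference points and spherical Gaussian data, we also prove a finite-sample form: the $p$-value is within a polynomial factor of that of any competitor.
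\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Literature review on map-based homogeneity testing}

Suppose that independent samples of sizes $n$ and $m$ are drawn from laws $P$ and $Q$ on $\R^d$, and consider
\[
H_0:P=Q\qquad\text{against}\qquad H_1:P\ne Q .
\]
\citet{MLZ} represent each law by its EOT map from a common reference and reject when the squared $L^2$ distance between the empirical maps is large. For compactly supported laws and a fixed regularization parameter $\varepsilon$, they show that the map determines the law. Building on \citet{GKRS}, they also obtain limit distributions, power against $n^{-1/2}$ alternatives, and bootstrap validity. Their experiments single out location alternatives as the strength of the method, but their theory does not compare its power with that of other tests. How much does this omnibus test lose against a test designed for shifts?

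We answer this question using the criterion of \citet{Bahadur}, which is the exponential rate at which the $p$-value decays under a fixed alternative. This rate has an information-theoretic upper bound \citep{Raghavachari}. Tests can be built specifically to attain the bound, for example from likelihood ratios on slowly refined partitions \citep{Tusnady}. For the classical omnibus statistics, the available optimality results are typically local: the efficiency tends to one as the alternative approaches the null within a special family \citep{Nikitin}. In the transport literature, \citet{DBS} prove Pitman efficiency bounds for tests built from multivariate ranks. We know of no efficiency theorem for the EOT-map test.

The obstacle is to compare the distance between two EOT maps with relative entropy, with the exact constant. For the Wasserstein distance, this comparison is the inequality of \citet{Talagrand}, extended to strongly log-concave laws by \citet{OV}. Its relation to large deviations is developed by \citet{Gozlan}. For unregularized maps from a common source, the comparison follows from the convexity of entropy along generalized geodesics \citep[Chapter~9]{AGS}. This two-map inequality is recalled, and attributed to Kolesnikov, in \citet[Lemma~2.2]{GMW}.

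For $\varepsilon>0$ those arguments do not apply directly, because an EOT map does not push the reference forward to its target. Stability bounds do not supply the exact constant either. The Lipschitz constant of the EOT map with respect to $W_2$ is in general of order $1/\varepsilon$ \citep{DNP}. The finer bounds of \citet{DNP}, \citet{CCGT} and \citet{KW} involve regularity constants of the potentials.

The closest recent argument is that of \citet{OpenAI}. It couples Laguerre cells one at a time and bounds the infinitesimal change of their moments by that of their masses. This yields sharp $W_2$ stability exponents for Brenier maps, since extended to log-concave sources by \citet{WW} among others. The linearization of our inequality is an estimate of the same kind, and we claim no priority for it. The testing problem requires the global inequality, with its exact constant.

\subsection{Our contributions}

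Write $\D(P,Q)$ for the squared $L^2$ distance between the EOT maps of $P$ and $Q$.

\begin{itemize}
\item We prove that relative entropy is convex along the interpolation obtained by gluing two entropic couplings over their common reference (Theorem~\ref{thm:convexity}). In particular, if $P$ is $\kappa$-strongly log-concave, then
\[
\D(P,Q)\le\frac2\kappa\,\KL(Q\|P)
\]
for every $Q$, every reference and every $\varepsilon>0$. The constant is sharp.

\item We prove that the standardized EOT-map permutation test is exactly Bahadur optimal at every pair of Gaussian laws with a common covariance (Theorem~\ref{thm:optimal}). The shift need not be small, the tuning may depend on the data, and $\varepsilon$ may tend to zero at any speed. For spherical Gaussians the same holds for the original statistic.

\item We prove a converse. Among laws with a positive continuous density and finite second moment, only the Gaussians have this property (Theorem~\ref{thm:converse}). The energy test and tests with a fixed bounded kernel are strictly suboptimal at every Gaussian shift (Corollary~\ref{cor:kernel}).

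\item For $N$ reference points, we bound the null exponential moments of the statistic by those of a $\chi^2_{Nd}$ variable, up to an explicit factor that does not depend on $\varepsilon$. This gives a finite-sample oracle inequality for the $p$-value (Theorems~\ref{thm:moment} and~\ref{thm:oracle}).
\end{itemize}

\subsection{The argument at a glance}

The density of an entropic coupling is jointly log-concave in the target point and the reference potential. We interpolate the potentials of $P$ and $Q$ linearly, and their conditional laws by optimal transport. The two interpolations are then compatible, and they give the convexity inequality with no error term in $\varepsilon$.

In large samples, a permutation of the data amounts to splitting the pooled law into two components. The probability of a splitting decays exponentially, at a rate equal to the Jensen--Shannon divergence of the components. The convexity inequality bounds this divergence from below in terms of the map discrepancy, and the bound is an equality for two shifted Gaussians. Hence no splitting reaches the observed discrepancy at a lower cost than the true one.

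Section~\ref{sec:eot} fixes notation, and Section~\ref{sec:ineq} states the functional inequalities. Section~\ref{sec:test} describes the tests, and Section~\ref{sec:opt} gives the optimality results. All proofs are in Appendix~\ref{app:proofs}.

\section{Entropic optimal transport}\label{sec:eot}

Let $\mathcal P_2$ be the set of laws on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. Let $U_d$ be the uniform law on the closed unit ball $\mathbb B_d$. For $\mu\in\mathcal P_2$, write $m_\mu$ for its mean and $\mu^\circ$ for its centered translate. For $\lambda\in(0,1)$, put $\lb=1-\lambda$.

Fix a reference $\rho\in\mathcal P_2$ and $\varepsilon>0$. The entropic coupling $\pi_\mu$ minimizes
\[
\int\tfrac12\|u-x\|^2\,d\pi(u,x)+\varepsilon\,\KL(\pi\|\rho\otimes\mu)
\]
over the couplings of $\rho$ and $\mu$. For a real function $f\in L^1(\rho)$, define
\begin{equation}\label{eq:kernel}
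K_f(u,x)=\frac{e^{\langle u,x\rangle/\varepsilon+f(u)}}{\int e^{\langle v,x\rangle/\varepsilon+f(v)}\,d\rho(v)},
\end{equation}
with the value zero when the denominator is infinite. Thus $\int K_f(u,x)\,d\rho(u)\le1$ for every $x$.

The Schr\"odinger representation \citep[Theorem~4.2]{Nutz} states that $d\pi_\mu=K_{f_\mu}\,d\rho\,d\mu$ for some $f_\mu\in L^1(\rho)$. We abbreviate $K_{f_\mu}$ to $K_\mu$. The conditional law given $u$, and the EOT map, are
\[
d\pi_\mu^u(x)=K_\mu(u,x)\,d\mu(x),\qquad T_\mu(u)=\int x\,d\pi_\mu^u(x).
\]
The dependence on $(\rho,\varepsilon)$ is left implicit.

\medskip\noindent\textbf{Population discrepancies.}
Define
\[
\D(P,Q)=\int\|T_P-T_Q\|^2\,d\rho,\qquad
\W(P,Q)=\int W_2^2(\pi_P^u,\pi_Q^u)\,d\rho(u).
\]
For $\rho=U_d$, the first quantity is the discrepancy of \citet{MLZ}.

Draw $U\sim\rho$ and, given $U=u$, draw $(X,Y)$ from a $W_2$-optimal coupling of $\pi_P^u$ and $\pi_Q^u$. These couplings can be chosen measurably \citep[Corollary~5.22]{Villani}. We call $(U,X,Y)$ the \emph{glued coupling}. Since $X\sim P$, $Y\sim Q$ and $\E[X-Y\mid U]=T_P(U)-T_Q(U)$, we have
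\begin{equation}\label{eq:DW}
\max\{\D(P,Q),\,W_2^2(P,Q)\}\le\E\|X-Y\|^2=\W(P,Q).
\end{equation}

Translating $\mu$ by $a$ changes the cost only by functions of one variable, so it adds $a$ to $T_\mu$. Also $\int T_\mu\,d\rho=m_\mu$. Therefore
\begin{equation}\label{eq:pyth}
\D(P,Q)=\|m_P-m_Q\|^2+\D(P^\circ,Q^\circ).
\end{equation}

\noindent\textbf{Standardized version.}
Given $\lambda\in(0,1)$, let $S=\lambda\Cov(P)+\lb\Cov(Q)$ be the within-group covariance. Set
\[
\D^{\st}(P,Q)=\D\bigl(S^{-1/2}_\#P,\;S^{-1/2}_\#Q\bigr),
\]
with the value $+\infty$ if $S$ is singular. When $\rho$ is rotation invariant, $\D^{\st}$ is unchanged if the same invertible affine map is applied to both laws.

\section{A transport--entropy inequality for EOT maps}\label{sec:ineq}

For $\kappa\ge0$, a probability measure $\Gamma$ is \emph{$\kappa$-strongly log-concave} if it has a density $e^{-V}$ such that $V-\kappa\|\cdot\|^2/2$ is convex. The value $V=+\infty$ is allowed.

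\begin{theorem}[Convexity along entropic generalized geodesics]\label{thm:convexity}
Let $\rho,P,Q\in\mathcal P_2$, $\varepsilon>0$ and $\lambda\in(0,1)$. Let $M_\lambda$ be the law of $\lambda X+\lb Y$ under the glued coupling. For every $\kappa$-strongly log-concave $\Gamma$,
\begin{equation}\label{eq:convexity}
\KL(M_\lambda\|\Gamma)+\frac\kappa2\,\lambda\lb\,\W(P,Q)\le\lambda\,\KL(P\|\Gamma)+\lb\,\KL(Q\|\Gamma).
\end{equation}
\end{theorem}

When $\rho$ is a point mass, this is the displacement convexity of \citet{McCann}. The formal case $\varepsilon=0$ is convexity along generalized geodesics. The theorem shows that the same modulus holds for all intermediate couplings.

\begin{corollary}[Talagrand inequality for EOT maps]\label{cor:talagrand}
Let $P$ be $\kappa$-strongly log-concave with $\kappa>0$. For all $\rho,Q\in\mathcal P_2$ and $\varepsilon>0$,
\[
\D(P,Q)\le\W(P,Q)\le\frac2\kappa\,\KL(Q\|P).
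\]
Both inequalities are equalities when $P=N(a,\kappa^{-1}I_d)$ and $Q$ is a translate of $P$.
\end{corollary}

By \eqref{eq:DW}, the corollary contains Talagrand's inequality. The next result is its counterpart for the standardized discrepancy.

\begin{corollary}[Standardized inequality]\label{cor:standard}
Let $P,Q\in\mathcal P_2$ have a nonsingular within-group covariance. Let $G$ be the Gaussian law with the mean and covariance of $\lambda P+\lb Q$. For all $\rho\in\mathcal P_2$ and $\varepsilon>0$,
\[
\frac12\log\bigl\{1+\lambda\lb\,\D^{\st}(P,Q)\bigr\}\le\lambda\,\KL(P\|G)+\lb\,\KL(Q\|G).
\]
Equality holds if $P$ and $Q$ are Gaussian with the same covariance.
\end{corollary}

\section{Two-sample homogeneity testing problem}\label{sec:test}

Let $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ be independent, with empirical measures $P_n$ and $Q_m$. Put $L=n+m$. We study the original and the standardized statistics
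\[
\T_{n,m}=\frac{nm}{L}\,\D(P_n,Q_m),\qquad
\T^{\st}_{n,m}=\frac{nm}{L}\,\D^{\st}(P_n,Q_m),
\]
where the standardization uses the weight $\lambda_n=n/L$. By \eqref{eq:pyth}, $\T^{\st}_{n,m}$ is $L/(L-2)$ times Hotelling's $T^2$, plus a nonnegative term that compares the centered samples.

\medskip\noindent\textbf{Calibration.}
A $p$-value $\pv$ is \emph{valid} if $\Prob(\pv\le t)\le t$ for all $t\in[0,1]$ whenever $P=Q$. Bahadur's criterion needs validity at very small levels. We therefore calibrate by permutation instead of by the multiplier bootstrap.

A \emph{split} is a set $I$ of $n$ of the $L$ pooled observations. Write $P_I$ and $Q_I$ for the empirical measures of $I$ and its complement. The permutation $p$-value $\pv_n$ is the fraction of splits whose statistic is at least the observed one. It is valid for all $n$ and $m$.

\begin{assumption}[Sample-size balance]\label{ass:balance}
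We have $m=m_n$ and $\lambda_n\to\lambda\in(0,1)$.
\end{assumption}

\begin{assumption}[Tuning]\label{ass:tuning}
The pair $(\rho,\varepsilon)$ is a measurable function of $n$ and the two empirical measures, and is recomputed for each split. The reference is supported in $\mathbb B_d$, and one of the following holds:
\begin{itemize}
\item[(a)] $\varepsilon\ge\varepsilon_0$ for a constant $\varepsilon_0>0$;
\item[(b)] $\rho=\rho_n$ is nonrandom and converges weakly to $U_d$.
\end{itemize}
\end{assumption}

Case (a) allows the reference to be chosen after seeing the labelled data. Case (b) places no restriction on $\varepsilon>0$. It covers $\rho=U_d$ and, after conditioning, the first $N_n\to\infty$ points of an independent i.i.d.\ sequence from $U_d$. In particular it covers the Monte Carlo reference and median-distance rule of \citet{MLZ}.

\medskip\noindent\textbf{The information bound.}
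Let $R=\lambda P+\lb Q$, and define the weighted Jensen--Shannon divergence
\[
J(P,Q)=\lambda\,\KL(P\|R)+\lb\,\KL(Q\|R).
\]
The following is the Bahadur--Raghavachari bound for this problem.

\begin{lemma}[Information bound]\label{lem:info}
Under Assumption~\ref{ass:balance}, every sequence of valid $p$-values $\pv_n'$ satisfies
\[
\limsup_{n\to\infty}\,-\frac1L\log\pv_n'\le J(P,Q)\qquad\text{almost surely}.
\]
\end{lemma}

The bound applies even to tests designed with knowledge of $P$ and $Q$. A test is \emph{Bahadur optimal at $(P,Q)$} if $-L^{-1}\log\pv_n\to J(P,Q)$ almost surely. Its exact slope is then $2J(P,Q)$.

\section{Optimality theory of the EOT-map test}\label{sec:opt}

\subsection{Gaussian location alternatives}

\begin{theorem}[Exact Bahadur optimality]\label{thm:optimal}
Suppose that Assumptions~\ref{ass:balance} and~\ref{ass:tuning} hold. Let $P=N(a,\Sigma)$ and $Q=N(b,\Sigma)$, with $a\ne b$ and $\Sigma$ nonsingular. The permutation $p$-value of $\T^{\st}_{n,m}$ satisfies
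\[
-\frac1{n+m}\log\pv_n\longrightarrow J(P,Q)\qquad\text{almost surely}.
\]
If $\Sigma$ is a multiple of $I_d$, the same is true for $\T_{n,m}$.
\end{theorem}

Under a shift, the term $\D(P_n^\circ,Q_m^\circ)$ carries no signal. It does give the permuted samples many additional ways to exceed the observed value. The theorem says that these have no effect on the exponential rate.

\subsection{Characterization and comparison with existing tests}

\begin{theorem}[Characterization of the Gaussian law]\label{thm:converse}
Suppose that Assumptions~\ref{ass:balance} and~\ref{ass:tuning} hold, and let $P\in\mathcal P_2$ have a positive continuous density on $\R^d$.
\begin{itemize}
\item[(i)] The permutation test based on $\T^{\st}_{n,m}$ is Bahadur optimal at $(P,Q)$ for every translate $Q\ne P$ if and only if $P$ is Gaussian.
\item[(ii)] The permutation test based on $\T_{n,m}$ has this property if and only if $P$ is Gaussian with covariance proportional to $I_d$.
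\end{itemize}
\end{theorem}

For a positive definite kernel $k$, the maximum mean discrepancy (MMD) is the distance between the mean embeddings of $P_n$ and $Q_m$ \citep{Gretton}. The kernel $k(x,y)=\|x\|+\|y\|-\|x-y\|$ gives the energy test \citep{SSGF}.

\begin{corollary}[Strict advantage over energy and kernel tests]\label{cor:kernel}
Let $k$ be the energy kernel or a fixed bounded, continuous, characteristic kernel. Under Assumption~\ref{ass:balance}, for every Gaussian pair in Theorem~\ref{thm:optimal}, the permutation $p$-value of the MMD satisfies
\[
\limsup_{n\to\infty}\,-\frac1L\log\pv_n<J(P,Q)\qquad\text{almost surely}.
\]
\end{corollary}

\subsection{Finite-sample guarantees}

In this subsection $m=n$, and $\rho$ is uniform on $N$ distinct points, where $N$ divides $n$. The points and $\varepsilon>0$ are nonrandom and otherwise arbitrary.

\begin{theorem}[Exponential moments under the null]\label{thm:moment}
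If $P=Q$ is $\kappa$-strongly log-concave with $\kappa>0$, then for $0\le\theta<1$,
\[
\E\exp\Bigl(\frac{\theta\kappa}{2}\,\T_{n,n}\Bigr)\le\Bigl(\frac{e^2n}{N}\Bigr)^{N}(1-\theta)^{-Nd/2}.
\]
\end{theorem}

The last factor is the corresponding exponential moment of a $\chi^2_{Nd}$ variable. The next result uses the bound for $\theta$ close to the critical value one.

\begin{theorem}[Oracle inequality for the $p$-value]\label{thm:oracle}
Let $P=N(a,\sigma^2I_d)$ and $Q=N(b,\sigma^2I_d)$. Let $\pv_n$ be the permutation $p$-value of $\T_{n,n}$, and let $\pv_n'$ be any valid $p$-value. For every $x>0$, with probability at least $1-2e^{-x}$,
\[
\log\frac{\pv_n}{\pv_n'}\le B+3\log(4n)+3x,
\]
where
\[
B=\frac{Nd}{2}\log\Bigl(3e+\frac{4e\,n\|a-b\|^2}{Nd\,\sigma^2}\Bigr)+N\log\frac{e^2n}{N}.
\]
\end{theorem}

For fixed $N$, $d$ and $\|a-b\|/\sigma>0$, the best $p$-values are exponentially small in $n$, and the EOT-map test loses only a polynomial factor. For fixed $\|a-b\|/\sigma$, we have $B=o(n)$ whenever $Nd=o(n)$. The optimal exponent therefore persists, in probability, when the dimension grows.

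\section{Conclusion and discussion}

Entropic couplings preserve the convexity of entropy along generalized geodesics, with the same modulus. The resulting Talagrand inequality identifies Gaussian shifts as extremal for the map discrepancy. It shows that the EOT-map test attains the information bound at these alternatives, whereas the energy test and fixed bounded-kernel tests do not.

The conclusions concern small $p$-values. They do not assert equal power at a fixed level against $n^{-1/2}$ shifts, and they do not rank the EOT-map test against the Wasserstein or Sinkhorn tests. We have not analyzed the far tail of the multiplier bootstrap. It also remains open to extend the finite-sample results to the standardized statistic and to a continuous reference.

\newpage
\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{The functional inequalities}

We use the following result of \citet{McCann}. Let $(X,Y)$ be the $W_2$-optimal coupling of two laws in $\mathcal P_2$ with Lebesgue densities $g_0$ and $g_1$. Then $Z=\lambda X+\lb Y$ has a density $g$, and almost surely
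\[
g(Z)^{-1/d}\ge\lambda\,g_0(X)^{-1/d}+\lb\,g_1(Y)^{-1/d}.
\]
In particular $g(Z)\le g_0(X)^\lambda g_1(Y)^{\lb}$. So for every measurable $F\ge0$,
\begin{equation}\label{eq:mccann}
\E\,\frac{F(Z)}{g_0(X)^\lambda g_1(Y)^{\lb}}\le\E\,\frac{F(Z)}{g(Z)}\le\int F(z)\,dz.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convexity}]
We may assume that the right side of \eqref{eq:convexity} is finite. Put $p=dP/d\Gamma$, $q=dQ/d\Gamma$ and $f=\lambda f_P+\lb f_Q$.

The numerator in \eqref{eq:kernel} is log-affine in the pair $(f,x)$. The denominator is log-convex in this pair by H\"older's inequality, a fact also used by \citet{Delalande} to study the semi-dual problem. Hence
\begin{equation}\label{eq:joint}
K_f(u,\lambda x+\lb y)\ge K_P(u,x)^\lambda K_Q(u,y)^{\lb}.
\end{equation}
Strong convexity gives, whenever $V(x)$ and $V(y)$ are finite,
\begin{equation}\label{eq:strong}
\lambda V(x)+\lb V(y)-V(\lambda x+\lb y)\ge\tfrac\kappa2\lambda\lb\|x-y\|^2 .
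\end{equation}

Let $(U,X,Y)$ be the glued coupling, let $Z=\lambda X+\lb Y$, and let $h$ be bounded and measurable. For $\rho$-almost every $u$, apply \eqref{eq:mccann} conditionally on $U=u$, with
\[
g_0=K_P(u,\cdot)\,p\,e^{-V},\qquad g_1=K_Q(u,\cdot)\,q\,e^{-V},\qquad F=e^{h}K_f(u,\cdot)\,e^{-V}.
\]
By \eqref{eq:joint} and \eqref{eq:strong},
\[
\E\Bigl[e^{h(Z)}p(X)^{-\lambda}q(Y)^{-\lb}e^{\kappa\lambda\lb\|X-Y\|^2/2}\Bigm|U=u\Bigr]\le\int e^{h(z)}K_f(u,z)\,d\Gamma(z).
\]
Integrate over $u\sim\rho$. Since $\int K_f(u,z)\,d\rho(u)\le1$, the right side becomes at most $\int e^h\,d\Gamma$. The variables $\log p(X)$, $\log q(Y)$ and $\|X-Y\|^2$ are integrable. Jensen's inequality therefore gives
\[
\int h\,dM_\lambda-\log\int e^h\,d\Gamma+\frac\kappa2\lambda\lb\,\W(P,Q)\le\lambda\KL(P\|\Gamma)+\lb\KL(Q\|\Gamma).
\]
By the Donsker--Varadhan formula, the supremum over $h$ of the first two terms is $\KL(M_\lambda\|\Gamma)$.
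\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:talagrand}]
Take $\Gamma=P$ in \eqref{eq:convexity} and drop the first term. Divide by $\lb$, let $\lambda\uparrow1$, and use \eqref{eq:DW}. For the translate of $N(a,\kappa^{-1}I_d)$ by $\delta$, we have $\D(P,Q)=\|\delta\|^2$ by \eqref{eq:pyth}, while $\KL(Q\|P)=\kappa\|\delta\|^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Applying $S^{-1/2}$ to both laws changes neither side, so assume that $S=I_d$. Put $c=\lambda\lb$ and $\delta=m_P-m_Q$. The mixture $R=\lambda P+\lb Q$ has covariance $I_d+c\,\delta\delta^\top$.

Let $g$, $g_P$ and $g_Q$ be the densities of $G$, $N(m_P,I_d)$ and $N(m_Q,I_d)$. Since $\operatorname{tr}S=d$,
\begin{align*}
\lambda\int\log g_P\,dP+\lb\int\log g_Q\,dQ&=-\tfrac d2\log(2\pi e),\\
\int\log g\,dR&=-\tfrac d2\log(2\pi e)-\tfrac12\log(1+c\|\delta\|^2).
\end{align*}
With $\gamma=N(0,I_d)$, it follows that
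\[
\lambda\KL(P\|G)+\lb\KL(Q\|G)=\tfrac12\log(1+c\|\delta\|^2)+\lambda\KL(P^\circ\|\gamma)+\lb\KL(Q^\circ\|\gamma).
\]
By Theorem~\ref{thm:convexity} and \eqref{eq:DW}, the last two terms sum to at least $\frac c2\D(P^\circ,Q^\circ)$. Now use \eqref{eq:pyth} and the inequality $\log(1+s)+t\ge\log(1+s+t)$ for $s,t\ge0$. In the Gaussian case $P^\circ=Q^\circ=\gamma$, and every step is an equality.
\end{proof}

\subsection{Bahadur optimality}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let
\begin{equation}\label{eq:LR}
\Lambda=\prod_{i=1}^n\frac{dP}{dR}(X_i)\prod_{j=1}^m\frac{dQ}{dR}(Y_j),
\end{equation}
and write $J=J(P,Q)$. The strong law gives $L^{-1}\log\Lambda\to J$. The $p$-value is valid when both samples come from $R$. A change of measure therefore gives, for $\eta>0$,
\[
\Prob\bigl(\pv_n'\le e^{-L(J+2\eta)},\ \Lambda\le e^{L(J+\eta)}\bigr)\le e^{-L\eta}.
\]
Apply the Borel--Cantelli lemma and let $\eta\downarrow0$.
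\end{proof}

The proof of Theorem~\ref{thm:optimal} uses two lemmas. The first gives continuity of the map, uniformly in the tuning.

\begin{lemma}[Continuity under varying tuning]\label{lem:cont}
Let $\mu_k\to\mu$ in $W_2$, and let $\rho_k$ be supported in $\mathbb B_d$. Suppose that $\inf_k\varepsilon_k>0$, or that $\rho_k\to U_d$ weakly. Then the maps computed with $(\rho_k,\varepsilon_k)$ satisfy $\|T_{\mu_k}-T_\mu\|_{L^2(\rho_k)}\to0$.
\end{lemma}

\begin{proof}
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\inf_k\varepsilon_k>0$.} We follow the symmetrization argument of \citet{DNP}. Let $(X,Y)$ be an optimal coupling of $\mu_k$ and $\mu$. Put
\[
A(u)=K_{\mu_k}(u,X),\qquad A'(u)=K_\mu(u,Y),\qquad\tau=\int|A-A'|\,d\rho_k\le2 .
\]
Both $A$ and $A'$ are probability densities with respect to $\rho_k$, and $\E A(u)=\E A'(u)=1$ for almost every $u$.

By \eqref{eq:kernel}, $\log(A/A')$ is the sum of $\langle u,X-Y\rangle/\varepsilon_k$, a function of $u$, and a function of $(X,Y)$. The last two are integrable, because the potentials are in $L^1(\rho_k)$ and the logarithms of the denominators are Lipschitz. Their contributions vanish after integration against $A-A'$. Pinsker's inequality thus gives
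\[
\E\tau^2\le\E\int(A-A')\log\frac A{A'}\,d\rho_k\le\frac{\E[\tau\|X-Y\|]}{\varepsilon_k}.
\]
Hence $(\E\tau^2)^{1/2}\le W_2(\mu_k,\mu)/\varepsilon_k\to0$.

Next, $T_{\mu_k}-T_\mu=\E[(X-Y)A]+\E[Y(A-A')]$. By the Cauchy--Schwarz inequality,
\[
\|T_{\mu_k}-T_\mu\|_{L^2(\rho_k)}\le W_2(\mu_k,\mu)+\bigl(2\,\E[\|Y\|^2\tau]\bigr)^{1/2}.
\]
For every $t>0$ we have $\E[\|Y\|^2\tau]\le t^2\E\tau+2\int_{\|y\|>t}\|y\|^2\,d\mu$. Let $k\to\infty$ and then $t\to\infty$.

\emph{Case 2: $\varepsilon_k\to0$ and $\rho_k\to U_d$.} Partition $\mathbb B_d$ into $C_\eta<\infty$ cells of diameter at most $\eta$. Take a $W_2$-optimal coupling of $\rho_k$ and $\mu_k$, and resample its first coordinate from $\rho_k$ conditioned on its cell. The new coupling has relative entropy at most $\log C_\eta$ with respect to $\rho_k\otimes\mu_k$. Using it as a competitor, we get
\[
\int\tfrac12\|u-x\|^2\,d\pi_{\mu_k}\le\tfrac12W_2^2(\rho_k,\mu_k)+\eta\int\|x\|\,d\mu_k+\varepsilon_k\log C_\eta .
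\]
So every weak limit point of $\pi_{\mu_k}$ is an optimal coupling of $U_d$ and $\mu$. By Brenier's theorem this coupling is unique and is induced by a map $T^0$. The second moments of the marginals converge, so $\pi_{\mu_k}$ converges to it in $W_2$.

For continuous $g:\mathbb B_d\to\R^d$, Jensen's inequality now gives
\[
\|T_{\mu_k}-g\|^2_{L^2(\rho_k)}\le\int\|x-g(u)\|^2\,d\pi_{\mu_k}\longrightarrow\|T^0-g\|^2_{L^2(U_d)}.
\]
The same argument applies to the constant sequence $\mu$. Therefore
\[
\limsup_k\|T_{\mu_k}-T_\mu\|_{L^2(\rho_k)}\le2\|T^0-g\|_{L^2(U_d)},
\]
and the right side can be made arbitrarily small.
\end{proof}

For $P,Q\in\mathcal P_2$, almost surely $P_n\to P$ and $Q_m\to Q$ in $W_2$. For the rest of this subsection and the next, fix such a realization. The pooled empirical measure $R_n$ then converges in $W_2$ to $R=\lambda P+\lb Q$. A \emph{splitting of $R$} is a pair of laws $(P',Q')$ with $\lambda P'+\lb Q'=R$.

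We use Sanov's theorem for sampling without replacement \citep[Theorem~7.2.1]{DZ}. If $R_n\to R$ weakly, $\lambda_n\to\lambda\in(0,1)$, and $I$ is a uniformly random split, then $P_I$ satisfies the large deviation principle in the weak topology at speed $L$. The rate function has compact level sets. It equals $J(P',Q')$ at $P'$ if $P'$ is the first component of a splitting $(P',Q')$, and it is infinite otherwise.

\begin{lemma}[Random splits]\label{lem:split}
Let $\mathcal I_n$ be a family of splits, forming a fraction $\alpha_n$ of all splits.
\begin{itemize}
\item[(i)] Suppose that $J(P',Q')\ge j$ for every splitting that is a subsequential $W_2$ limit of pairs $(P_{I_n},Q_{I_n})$ with $I_n\in\mathcal I_n$. Then $\liminf-L^{-1}\log\alpha_n\ge j$.
\item[(ii)] Let $(P',Q')$ be a splitting, let $\ell$ be continuous with at most linear growth, and let $y<\int\ell\,d(P'-Q')$. Suppose that, for large $n$, $\mathcal I_n$ contains every split with $\int\ell\,d(P_I-Q_I)\ge y$. Then $\limsup-L^{-1}\log\alpha_n\le J(P',Q')$.
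\end{itemize}
\end{lemma}

\begin{proof}
We have $\lambda_nP_I+(1-\lambda_n)Q_I=R_n$. So $\|x\|^2$ is uniformly integrable over all the measures $P_I$ and $Q_I$. Consequently, whenever $P_{I_n}\to P'$ weakly along a subsequence, the pair $(P_{I_n},Q_{I_n})$ converges in $W_2$ to a splitting $(P',Q')$.

(i) Let $0\le j'<j$, and let $F$ be the compact set on which the rate is at most $j'$. Fix a metric for weak convergence. By the hypothesis and the first paragraph, there is $\eta>0$ such that $\operatorname{dist}(P_I,F)\ge\eta$ for all $I\in\mathcal I_n$ and all large $n$. The set $\{\operatorname{dist}(\cdot,F)\ge\eta\}$ is closed, and the rate exceeds $j'$ on it. Apply the large deviation upper bound and let $j'\uparrow j$.

(ii) There is a weak neighborhood $O$ of $P'$ such that, for large $n$, $P_I\in O$ implies $\int\ell\,d(P_I-Q_I)\ge y$. Otherwise a subsequence of splits violating this inequality would converge in $W_2$ to $(P',Q')$, which is impossible. Apply the large deviation lower bound to $O$.
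\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Put $c=\lambda\lb$ and $\delta=a-b$. We treat the two statistics together.
\begin{itemize}
\item For the standardized statistic, let $D=\D^{\st}$, $\Delta^2=\delta^\top\Sigma^{-1}\delta$ and $\Phi(t)=\frac12\log(1+ct)$. Let $\Gamma$ be the Gaussian law with the mean and covariance of $R$.
\item For the original statistic with $\Sigma=\sigma^2I_d$, let $D=\D$, $\Delta^2=\|\delta\|^2$ and $\Phi(t)=ct/(2\sigma^2)$. Let $\Gamma=N(m_R,\sigma^2I_d)$.
\end{itemize}
In both cases $\KL(R\|\Gamma)<\infty$.

Let $(P',Q')$ be any splitting of $R$. Its components have densities, so its within-group covariance is nonsingular. The chain rule for relative entropy gives
\[
\lambda\KL(P'\|\Gamma)+\lb\KL(Q'\|\Gamma)=J(P',Q')+\KL(R\|\Gamma).
\]
Apply Corollary~\ref{cor:standard} in the first case, and Theorem~\ref{thm:convexity} with \eqref{eq:DW} in the second. For every $(\rho,\varepsilon)$ we obtain
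\[
\Phi\bigl(D(P',Q')\bigr)\le J(P',Q')+\KL(R\|\Gamma).
\]
For the true pair, $D(P,Q)=\Delta^2$ and equality holds. In the first case this is part of Corollary~\ref{cor:standard}. In the second it is the identity $(\lambda\lb^2+\lb\lambda^2)\|\delta\|^2=c\|\delta\|^2$. Subtracting, we find that for every splitting and every $(\rho,\varepsilon)$,
\begin{equation}\label{eq:key}
J(P',Q')-J(P,Q)\ge\Phi\bigl(D(P',Q')\bigr)-\Phi(\Delta^2).
\end{equation}

Let $\mathcal I_n$ be the family of splits counted in $\pv_n$. Suppose that $I_n\in\mathcal I_n$ and that $(P_{I_n},Q_{I_n})\to(P',Q')$ in $W_2$ along a subsequence. Write $D_n$ for $D$ computed with the tuning selected for $I_n$.

By \eqref{eq:pyth}, the observed discrepancy is at least the squared distance between the sample means, standardized in the first case. This lower bound tends to $\Delta^2$. Since $I_n\in\mathcal I_n$, it follows that
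\[
\liminf D_n(P_{I_n},Q_{I_n})\ge\Delta^2 .
\]
The within-group covariances of the splits converge to the nonsingular one of $(P',Q')$. So the standardized measures also converge in $W_2$. In either case, Lemma~\ref{lem:cont} and the triangle inequality give
\[
D_n(P_{I_n},Q_{I_n})^{1/2}-D_n(P',Q')^{1/2}\longrightarrow0 .
\]
Thus $\liminf D_n(P',Q')\ge\Delta^2$. Inequality \eqref{eq:key} holds for each $D_n$, and $\Phi$ is continuous and increasing. Hence $J(P',Q')\ge J(P,Q)$.

Lemma~\ref{lem:split}(i) now gives $\liminf-L^{-1}\log\pv_n\ge J(P,Q)$. Lemma~\ref{lem:info} gives the matching upper bound.
\end{proof}

\subsection{The converse}

\begin{lemma}[A criterion for suboptimality]\label{lem:sub}
Let $P,Q\in\mathcal P_2$ have positive continuous densities $p,q$. Let $\ell$ be continuous with at most linear growth, and put $y=\int\ell\,d(P-Q)$. Suppose that, for every $\eta>0$ and all large $n$, every split with $\int\ell\,d(P_I-Q_I)\ge y+\eta$ is counted in $\pv_n$. If $1$, $\ell$ and $\log(p/q)$ are linearly independent, then
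\[
\limsup-L^{-1}\log\pv_n<J(P,Q).
\]
\end{lemma}

\begin{proof}
The three functions are linearly independent on some ball, so their Gram matrix on that ball is invertible. Hence there is a bounded function $h$ supported in the ball with
\[
\int h\,dx=0,\qquad\int h\,\ell\,dx=1,\qquad\int h\log(p/q)\,dx=-1 .
\]
For small $t>0$, the densities $p+th/\lambda$ and $q-th/\lb$ define a splitting $(P',Q')$ of $R$. It satisfies
\[
\int\ell\,d(P'-Q')=y+\frac t{\lambda\lb},\qquad J(P',Q')=J(P,Q)-t+O(t^2).
\]
Apply Lemma~\ref{lem:split}(ii) with a sufficiently small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency is Theorem~\ref{thm:optimal}. For necessity, let $\Sigma=\Cov(P)$, let $\delta\ne0$, and let $Q$ have density $q(x)=p(x+\delta)$. Then $m_P-m_Q=\delta$.

For the standardized statistic take $\ell(x)=\langle\Sigma^{-1}\delta,x\rangle$. For the original statistic take $\ell(x)=\langle\delta,x\rangle$. Put $y=\int\ell\,d(P-Q)>0$ and $y_I=\int\ell\,d(P_I-Q_I)$. In both cases, Lemma~\ref{lem:cont} and \eqref{eq:pyth} show that the observed discrepancy tends to $y$. By \eqref{eq:pyth} and the Cauchy--Schwarz inequality, we have respectively
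\[
\D^{\st}(P_I,Q_I)\ge\frac{y_I^2}{\Var_{R_n}(\ell)-\lambda_n(1-\lambda_n)y_I^2},
\qquad
\D(P_I,Q_I)\ge\frac{y_I^2}{y}.
\]
In the first bound, the denominator is the within-group variance of $\ell$, and $\Var_{R_n}(\ell)\to y+\lambda\lb y^2$. Both lower bounds increase strictly with $y_I>0$, and both have limit $y$ at $y_I=y$. So, for large $n$, every split with $y_I\ge y+\eta$ is counted in $\pv_n$.

By Lemma~\ref{lem:sub}, optimality at $(P,Q)$ forces $\log p(x)-\log p(x+\delta)$ to be an affine function of $\ell(x)$. Suppose that this holds for every $\delta$. Then every mollification of $\log p$ has a translation-invariant Hessian, and so is a polynomial of degree at most two. The same is true of their locally uniform limit $\log p$. Hence $P$ is Gaussian, which proves (i).

For (ii), the gradient of $\log(p/q)$ is now $\Sigma^{-1}\delta$, and it must be parallel to $\delta$ for every $\delta$. So $\Sigma$ is a multiple of $I_d$.
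\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Let $\ell$ be the nonzero function $\int k(\cdot,z)\,d(P-Q)(z)$, normalized to have unit norm in the reproducing kernel Hilbert space. The MMD of any split is at least $\int\ell\,d(P_I-Q_I)$. By the strong law in that space, the observed MMD tends almost surely to $\int\ell\,d(P-Q)>0$.

The function $\ell$ is continuous and nonconstant. It is also bounded. For the energy kernel this follows from
\[
\bigl|\E\|x-Y_1\|-\E\|x-X_1\|\bigr|\le\|a-b\| .
\]
Since $\log(p/q)$ is unbounded, the functions $1$, $\ell$ and $\log(p/q)$ are linearly independent. Lemma~\ref{lem:sub} applies.
\end{proof}

\subsection{The finite-sample bounds}

Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ \citep{Egorychev,Falikman}. As in \citet{LSW}, we combine this with matrix scaling. If $C$ is positive and doubly stochastic and $A$ is any real matrix, then
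\begin{equation}\label{eq:vdw}
\exp\Bigl(\sum_{i,j}C_{ij}A_{ij}\Bigr)\le\frac{n^n}{n!}\operatorname{per}\bigl(C_{ij}e^{A_{ij}}\bigr).
\end{equation}
Indeed, Sinkhorn's theorem gives $C_{ij}e^{A_{ij}}=r_is_jC'_{ij}$ with $r_i,s_j>0$ and $C'$ doubly stochastic. The right side of \eqref{eq:vdw} is at least $\prod_ir_i\prod_js_j$. The left side equals this product times $\exp\{-\sum C_{ij}\log(C_{ij}/C'_{ij})\}$, and that factor is at most one.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Let $u_1,\dots,u_N$ be the reference points and put $k=n/N$. Let $v_1,\dots,v_n$ list each of them $k$ times. For $\mathbf x=(x_1,\dots,x_n)$, write $K_{\mathbf x}$ and $T_{\mathbf x}$ for the kernel and the map of its empirical measure. Both are invariant under permutations of $\mathbf x$. Define
\[
H(\mathbf x)=\prod_{i=1}^nK_{\mathbf x}(v_i,x_i).
\]

\emph{Step 1: $H$ is log-concave.} The function $\sum_i\log K_f(v_i,x_i)$ is jointly concave in $(f,\mathbf x)$, as in \eqref{eq:joint}. Its derivative in $f(u_j)$ is $k-N^{-1}\sum_iK_f(u_j,x_i)$. This vanishes when $K_f=K_{\mathbf x}$, by the marginal constraint. Hence $\log H$ is the maximum over $f$ of a jointly concave function, and is concave.

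\emph{Step 2: the mass of $H$.} Let $Z=\int H\,dP^{\otimes n}$ and $\mathbf X=(X_1,\dots,X_n)$. There are $n!/(k!)^N$ maps $j:\{1,\dots,n\}\to\{1,\dots,N\}$ that take each value $k$ times. By exchangeability, each of them satisfies
\[
\E\prod_iK_{\mathbf X}(u_{j(i)},X_i)=Z .
\]
The sum of these products over all maps $j$ is $\prod_i\sum_lK_{\mathbf X}(u_l,X_i)=N^n$. Using $k!\le e\sqrt k\,(k/e)^k$ and $n!\ge(n/e)^n$, we get
\[
Z\le\frac{N^n(k!)^N}{n!}\le\bigl(e\sqrt k\bigr)^N .
\]

\emph{Step 3: linear functionals.} Let $\mathcal H=L^2(\rho;\R^d)$, a space of dimension $Nd$, and let $w\in\mathcal H$. The matrix $C_{ij}=K_{\mathbf x}(v_j,x_i)/n$ is positive and doubly stochastic, and
\[
n\langle w,T_{\mathbf x}\rangle_{\mathcal H}=\sum_{i,j}C_{ij}\langle w(v_j),x_i\rangle .
\]
Apply \eqref{eq:vdw} and take expectations. All $n!$ terms of the permanent have the same expectation, so
\[
\E\,e^{n\langle w,T_{P_n}\rangle_{\mathcal H}}\le\int e^{\sum_j\langle w(v_j),x_j\rangle}H(\mathbf x)\,dP^{\otimes n}(\mathbf x).
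\]
By Step~1, the probability measure $Z^{-1}H\,dP^{\otimes n}$ is $\kappa$-strongly log-concave on $\R^{nd}$. By the Brascamp--Lieb inequality, all its exponential tilts have covariance at most $\kappa^{-1}I$. The right side is therefore at most
\[
Z\exp\bigl\{\chi(w)+n\|w\|_{\mathcal H}^2/(2\kappa)\bigr\},
\]
where $\chi(w)$ is the mean of $\sum_j\langle w(v_j),x_j\rangle$ under this measure. Note that $\chi$ is linear.

Use this bound with $w$ for the first sample and with $-w$ for the second. The linear terms cancel, and
\[
\E\,e^{n\langle w,T_{P_n}-T_{Q_n}\rangle_{\mathcal H}}\le Z^2e^{n\|w\|_{\mathcal H}^2/\kappa}.
\]
Finally, integrate over a centered Gaussian $w$ in $\mathcal H$ with covariance $\theta\kappa/(2n)$ times the identity. The left side becomes
\[
\E\exp\{\theta\kappa n\,\D(P_n,Q_n)/4\}=\E\exp(\theta\kappa\T_{n,n}/2).
\]
The right side becomes $Z^2(1-\theta)^{-Nd/2}$, and $Z^2\le(e^2n/N)^N$ by Step~2.
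\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $\delta=a-b$ and $R=(P+Q)/2$, and let $\Lambda$ be as in \eqref{eq:LR}. Write $\E_R$ for expectation when all $2n$ observations come from $R$. A superscript $\tau$ denotes evaluation after permuting the observations by $\tau$, and $\E_\tau$ denotes the average over all permutations.

Since $dP/dR+dQ/dR=2$, summing the product \eqref{eq:LR} over all assignments of the $2n$ observations to two groups gives $4^n$. Hence
\begin{equation}\label{eq:Lbar}
\Lambda\le4^n,\qquad\E_\tau\Lambda^\tau\le4^n\Big/\binom{2n}{n}\le2n+1 .
\end{equation}

\emph{Step 1: the EOT-map $p$-value.} In $\mathcal H=L^2(\rho;\R^d)$, define
\[
h=\sqrt{\frac n2}\;\frac\delta\sigma,\qquad
\xi=\sqrt{\frac n2}\;\frac{T_{P_n}-T_{Q_n}-\delta}{\sigma}.
\]
Then $\T_{n,n}=\sigma^2\|h+\xi\|^2$. The function $\log(dP/dQ)$ is $\langle\delta,x\rangle/\sigma^2$ plus a constant, and the $\rho$-mean of each map is the sample mean. It follows that
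\[
\zeta:=\log(\Lambda/\Lambda^\tau)=\langle h,\xi-\xi^\tau\rangle .
\]
If $\T_{n,n}^\tau\ge\T_{n,n}$, expanding the squares gives $\zeta\le(\|\xi^\tau\|^2-\|\xi\|^2)/2$. In all cases,
\[
\zeta\le2\|h\|^2+(\|\xi\|^2+\|\xi^\tau\|^2)/4 .
\]
Let $0<\eta\le1/3$, and combine these two bounds with weights $1-2\eta$ and $2\eta$. The coefficient of $\|\xi\|^2$ is then nonpositive. Thus $\T_{n,n}^\tau\ge\T_{n,n}$ implies $\zeta\le4\eta\|h\|^2+(1-\eta)\|\xi^\tau\|^2/2$. Therefore
\[
\pv_n\Lambda=\E_\tau\bigl[\mathbf 1\{\T_{n,n}^\tau\ge\T_{n,n}\}\Lambda^\tau e^\zeta\bigr]\le e^{4\eta\|h\|^2}F,
\qquad
F=\E_\tau\bigl[\Lambda^\tau e^{(1-\eta)\|\xi^\tau\|^2/2}\bigr].
\]
The variable $F$ is a symmetric function of the observations. By exchangeability under $R$ and \eqref{eq:Lbar},
\[
\E F=\E_R\bigl[F\,\E_\tau\Lambda^\tau\bigr]\le(2n+1)\,\E_RF=(2n+1)\,\E\,e^{(1-\eta)\|\xi\|^2/2}.
\]
Now $\sigma^2\|\xi\|^2$ is the statistic of the samples $(X_i)$ and $(Y_j+\delta)$, both drawn from $P$. Apply Theorem~\ref{thm:moment} with $\kappa=\sigma^{-2}$ and $\theta=1-\eta$, choosing $1/\eta=3+8\|h\|^2/(Nd)$. Then $4\eta\|h\|^2\le Nd/2$, and we obtain
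\[
\E[\pv_n\Lambda]\le(2n+1)\Bigl(\frac{e^2n}N\Bigr)^N\Bigl(\frac e\eta\Bigr)^{Nd/2}=(2n+1)\,e^B .
\]
By Markov's inequality, $\pv_n\Lambda\le4n\,e^{B+x}$ with probability at least $1-e^{-x}$.

\emph{Step 2: the competitor.} Let $\beta=1-1/(2n)\ge1/2$. Validity of $\pv_n'$ under $R$, together with \eqref{eq:Lbar}, gives
\[
\E\bigl[(\pv_n'\Lambda)^{-\beta}\bigr]=\E_R\bigl[\Lambda^{1-\beta}(\pv_n')^{-\beta}\bigr]\le\frac{4^{n(1-\beta)}}{1-\beta}=4n .
\]
So $\Prob(\pv_n'\Lambda\le t)\le4n\sqrt t$ for $0<t\le1$. In particular, $\pv_n'\Lambda\ge(4n\,e^x)^{-2}$ with probability at least $1-e^{-x}$. Dividing the bound of Step~1 by this one completes the proof.
\end{proof}

\end{document}
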